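# A SHORT PROOF OF YAMAMOTO'S CONVERGENCE THEOREM FOR NEWTON'S METHOD IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A short self-contained proof is given of Yamamoto's convergence theorem for Newton's method [12; Theorem 3.1], including all of its error bounds. The hypotheses are his. The first Newton step has length $\eta>0$, the map $F'(x_0)^{-1}F'$ is $K$-Lipschitz on that step and on the closed ball of radius $e^{-\varphi}\eta$ about $x_1$, and $(1+\cosh\varphi)K\eta\le 1$. For the larger uniqueness region and Moret's bound, the Lipschitz condition is assumed on an open convex set containing both. One induction gives convergence and uniqueness, and one geometric progression gives the comparisons between the bounds.

AMS (MOS) Subject Classifications: 65G99, 65J15

Key Words: Newton's method, Kantorovich's theorem, Ostrowski's theorem, Yamamoto's theorem, error estimates

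## SIGNIFICANCE AND EXPLANATION

Yamamoto's theorem arranges the main classical error bounds for Newton's method in order of sharpness, under hypotheses of Ostrowski's type. Its proof draws on Kantorovich's majorant theory and on several propositions from another report. The proof given here needs only the Neumann series, Taylor's formula and elementary algebra.

## 1. Introduction

The Kantorovich theorem [4] has received several short or self-contained proofs, among them those of Ortega [8], Ferreira–Svaiter [2], Ciarlet–Mardare [1] and Lecerf–Saadé [5]. Yamamoto [12] established a more precise theorem. It requires the Lipschitz condition only on the segment and the ball used by Ostrowski [9], whose union need not be convex. It also gives an a posteriori bound at the head of a chain containing those of Miel [6], Potra–Pták [10], Gragg–Tapia [3] and Ostrowski. The only proof of this full statement known to us is Yamamoto's, which rests on six lemmas, four of them derived from [11].

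In this paper we prove the whole theorem directly. Let $t_n$ be the Newton iterates for Kantorovich's quadratic, whose roots are $t^*\le t^{**}$. The three numbers
$$t^*-t_n,\qquad t_n-t_{n-1},\qquad t^{**}-t_n$$
are in geometric progression, and all three satisfy the same recurrence $w_{n+1}=c_nw_n^2$. The step lengths in the Banach space, and the distances from the iterates to any solution in the ball, satisfy $w_{n+1}\le c_nw_n^2$. The theorem follows by comparing them.

We give the hypotheses and two lemmas in §2, and the theorem with its proof in §3. In §4 we compare the proof with earlier ones and record the sources of its ingredients.

## 2. Preliminaries

Let $X$ and $Y$ be Banach spaces, let $F:D\subseteq X\to Y$, and let $D^o$ be the interior of $D$. Newton's iterates for the equation $F(x)=0$ are
$$x_{n+1}=x_n-F'(x_n)^{-1}F(x_n),\qquad n\ge0. \tag{2.1}$$
Inverses are always understood to be bounded. Open and closed balls are written $S(x,r)$ and $\bar S(x,r)$.

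**Assumption A.** At $x_0\in D^o$, both $F'(x_0)$ and $F'(x_0)^{-1}$ exist, and $F(x_0)\ne0$. For some $\varphi\ge0$, put
$$\eta=\|x_1-x_0\|,\qquad \alpha=1+\cosh\varphi,\qquad \rho=e^{-\varphi}\eta,\qquad S=S(x_1,\rho),\qquad \bar S=\bar S(x_1,\rho).$$
Let $L$ be the segment from $x_0$ to $x_1$. The set $C=L\cup\bar S$ lies in $D^o$, and $F$ is Fréchet differentiable on $C$. There is $K>0$ such that
$$\|F'(x_0)^{-1}(F'(x)-F'(y))\|\le K\|x-y\| \tag{2.2}$$
whenever $x,y$ are both in $L$ or both in $\bar S$. Finally, $h=K\eta$ satisfies $\alpha h\le1$.

Since $2h\le\alpha h\le1$, the polynomial $f(t)=\frac12Kt^2-t+\eta$ has the positive roots
$$t^*=\frac{1-\sqrt{1-2h}}{K},\qquad t^{**}=\frac{1+\sqrt{1-2h}}{K}.$$
Put $\theta=t^*/t^{**}\in(0,1]$, $t_0=0$ and $t_{n+1}=t_n-f(t_n)/f'(t_n)$. We abbreviate
$$u_n=t^*-t_n,\qquad q_n=\nabla t_n=t_n-t_{n-1},\qquad v_n=t^{**}-t_n,\qquad c_n=\frac1{u_n+v_n}.$$

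**Lemma 2.1.** *The sequence $\{t_n\}$ is well defined and increases strictly to $t^*$. For $n\ge0$ we have $2c_n=K/(1-Kt_n)>0$ and*
$$u_{n+1}=c_nu_n^2,\qquad q_{n+1}=c_nu_nv_n,\qquad v_{n+1}=c_nv_n^2. \tag{2.3}$$
*For $n\ge1$,*
$$\frac{u_n}{q_n}=\frac{q_n}{v_n}=\theta^{2^{n-1}},\qquad q_{n+1}=c_nq_n^2. \tag{2.4}$$
*Moreover, $\theta\le e^{-\varphi}$, with equality if and only if $\alpha h=1$. In particular,*
$$u_1=\theta\eta\le\rho\le\eta=q_1. \tag{2.5}$$

**Proof.** Suppose $u_n>0$, as is true for $n=0$. From $f(t)=\frac12K(t^*-t)(t^{**}-t)$ we get
$$f(t_n)=\tfrac12Ku_nv_n,\qquad 1-Kt_n=-f'(t_n)=\tfrac12K(u_n+v_n)>0.$$
Hence $q_{n+1}=c_nu_nv_n>0$. Subtracting this from $u_n$ and from $v_n$ gives (2.3). Thus $0<u_{n+1}\le u_n/2$, so the process continues and $t_n\to t^*$. By (2.3), $u_n/v_n=\theta^{2^n}$, and (2.4) follows.

As $q_1=t_1=\eta$, we have $u_1=\theta\eta$ and $v_1=\theta^{-1}\eta$. Therefore $2/K=t^*+t^{**}=(2+\theta+\theta^{-1})\eta$, that is,
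$$1/h=1+\tfrac12(\theta+\theta^{-1}).$$
Compare this with $\alpha=1+\frac12(e^{-\varphi}+e^{\varphi})\le1/h$. Since $s+s^{-1}$ decreases strictly on $(0,1]$, the remaining assertions follow. Q.E.D.

**Lemma 2.2.** *Let $F$ be differentiable on a convex set $W\subseteq D^o$. Let $A:Y\to X$ be a bounded linear operator such that $AF'$ is $M$-Lipschitz on $W$. If $x,y\in W$ and $x^+=x-F'(x)^{-1}F(x)$ exists, then*
$$\|AF(y)-AF'(x)(y-x^+)\|\le\tfrac12M\|y-x\|^2 .$$

**Proof.** The vector on the left equals
$$A\{F(y)-F(x)-F'(x)(y-x)\}=\int_0^1A\{F'(x+s(y-x))-F'(x)\}(y-x)\,ds,$$
and the integrand has norm at most $Ms\|y-x\|^2$. Q.E.D.

## 3. Results

Put $d_n=\|x_{n+1}-x_n\|$, $K_0=K$ and $\sigma_0=0$. For $n\ge1$, put
$$K_n=\sup_{\substack{x,y\in\bar S\\ x\ne y}}\frac{\|F'(x_n)^{-1}(F'(x)-F'(y))\|}{\|x-y\|},\qquad \sigma_n=d_0+\|x_n-x_1\|.$$
We also write
$$E(M,d)=\frac{2d}{1+\sqrt{1-2Md}}.$$
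The labels (3.1)–(3.6) below agree with those of [12].

**Theorem 3.1** (Yamamoto [12]). *Under Assumption A, the following statements hold.*

(i) *The iterates (2.1) exist, belong to $S$ for $n\ge1$, and converge to a zero $x^*\in\bar S$ of $F$.*

(ii) *$F$ has no other zero in $C$.*

(iii) (a) *For $n\ge0$,*
$$\|x^*-x_n\|\le E(K_n,d_n) \tag{3.1}$$
$$\le E\Big(\frac{K}{1-K\sigma_n},\,d_n\Big) \tag{3.2}$$
$$\le E\Big(\frac{K}{1-Kt_n},\,d_n\Big) \tag{3.3}$$
$$\le\frac{t^*-t_n}{\nabla t_{n+1}}\,d_n . \tag{3.3a}$$
*For $n\ge1$ the chain continues:*
$$\le\frac{t^*-t_n}{(\nabla t_n)^2}\,d_{n-1}^2\qquad\text{(Miel)} \tag{3.3b}$$
$$\le\frac{Kd_{n-1}^2}{\sqrt{1-2h+(Kd_{n-1})^2}+\sqrt{1-2h}}\qquad\text{(Potra–Pták)} \tag{3.3c}$$
$$\le\frac{t^*-t_n}{\nabla t_n}\,d_{n-1}=\theta^{2^{n-1}}d_{n-1}\qquad\text{(Miel, Gragg–Tapia)} \tag{3.3d}$$
$$\le e^{-2^{n-1}\varphi}d_{n-1}\qquad\text{(Ostrowski)}. \tag{3.4}$$
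*The coefficients of $d_{n-1}$ on the two sides of (3.4) are equal if and only if $\alpha h=1$.*

(b) *For $n\ge0$,*
$$\|x^*-x_n\|\le t^*-t_n=\begin{cases}\dfrac2K\sqrt{1-2h}\,\dfrac{\theta^{2^n}}{1-\theta^{2^n}}&(2h<1)\\[2mm] 2^{1-n}\eta&(2h=1)\end{cases}$$
$$\le\begin{cases}e^{-2^{n-1}\varphi}\dfrac{\sinh\varphi}{\sinh2^{n-1}\varphi}\,\eta&(\varphi>0)\\[2mm] 2^{1-n}\eta&(\varphi=0).\end{cases} \tag{3.5}$$
*Equality holds in (3.5) if and only if $\alpha h=1$.*

(iv) *Suppose in addition that $F$ is differentiable on an open convex set $D_0$ with $C\subset D_0\subseteq D^o$, and that (2.2) holds for all $x,y\in D_0$. Then $x^*$ is the only zero of $F$ in*
$$\tilde S=\begin{cases}S(x_0,t^{**})\cap D_0&(2h<1)\\ \bar S(x_0,t^{**})\cap D_0&(2h=1).\end{cases}$$
*With $\Delta_n=\|x_n-x_0\|$, the bound*
$$\|x^*-x_n\|\le E\Big(\frac K{1-K\Delta_n},\,d_n\Big)\qquad(n\ge0)\qquad\text{(Moret [7])} \tag{3.6}$$
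*holds and lies between (3.1) and (3.2).*

**Remark 3.1.** If $d_{n-1}=0$, the iteration has reached $x^*$ and every term in (a) is zero, with $0/0$ in (3.3c) read as $0$. The equality criterion for (3.4), stated in [12] without qualification, must therefore be understood for the coefficients, or for $d_{n-1}\ne0$.

**Proof of Theorem 3.1.** Replacing $F$ by $F'(x_0)^{-1}F$ changes neither the zeros, the iterates nor the constants. We may thus assume that $Y=X$ and $F'(x_0)=I$.

*The induction.* We claim that, for every $n\ge1$, the point $x_n$ exists and
$$\bar S(x_n,q_n)\ \text{ contains } x_{n-1}\text{ and every zero of } F \text{ in }\bar S. \tag{3.7}$$
For $n=1$ this follows from (2.5). Suppose it holds for $1,\dots,n$. For $1\le k\le n$ we then have $\|x_k-x_1\|\le t_k-t_1<u_1\le\rho$. Hence $x_1,\dots,x_n\in S$ and $\sigma_n\le t_n$.

Applying (2.2) to the pairs $x_0,x_1\in L$ and $x_1,x_n\in\bar S$ gives
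$$\|F'(x_n)-I\|\le K\sigma_n\le Kt_n<1.$$
By the Neumann series, $F'(x_n)$ is invertible. Thus $x_{n+1}$ exists, and
$$K_n\le K\|F'(x_n)^{-1}\|\le\frac K{1-K\sigma_n}\le\frac K{1-Kt_n}=2c_n. \tag{3.8}$$

The points $x_{n-1},x_n$ are both in $L$ or both in $\bar S$. Lemma 2.2 with $A=I$, $x=x_{n-1}$ and $y=x_n$ therefore gives
$$\|F(x_n)\|\le\tfrac12Kd_{n-1}^2,\qquad\text{whence}\qquad d_n\le c_nd_{n-1}^2. \tag{3.9}$$
For a zero $z\in\bar S$, the same lemma with $A=F'(x_n)^{-1}$, $x=x_n$ and $y=z$ gives
$$\|z-x_{n+1}\|\le\tfrac12K_n\|z-x_n\|^2\le c_n\|z-x_n\|^2. \tag{3.10}$$
Since $c_nq_n^2=q_{n+1}$, these two estimates prove (3.7) for $n+1$.

*Existence and uniqueness.* By (3.7), $\|x_m-x_n\|\le t_m-t_n$ for $m\ge n$. Hence $\{x_n\}$ has a limit $x^*\in\bar S$, and
$$\|x^*-x_n\|\le u_n,\qquad n\ge0. \tag{3.11}$$
By (3.9) and continuity, $F(x^*)=0$. This proves (i). Since $q_n\to0$, (3.7) also shows that $x^*$ is the only zero in $\bar S$.

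Now let $z$ be a zero in $L$ or, under the hypothesis of (iv), in $\tilde S$. Put $r=\|z-x_0\|$. Lemma 2.2, applied on $L$ or $D_0$ with $A=I$ and $x=x_0$, gives $\|z-x_1\|\le\frac12Kr^2$. Thus $r\le\eta+\frac12Kr^2$, which means $f(r)\ge0$ and so $r\notin(t^*,t^{**})$. In either case the location of $z$ forces $r\le t^*$. Hence
$$\|z-x_1\|\le\tfrac12K(t^*)^2=t^*-\eta=u_1\le\rho,$$
so $z\in\bar S$ and $z=x^*$. This proves (ii). Under the hypothesis of (iv), $x^*\in\tilde S$ by (3.11), and the uniqueness in (iv) follows as well.

*A posteriori bounds.* For $n=0$, the bounds (3.1)–(3.3a) and (3.6) all equal $t^*$, and (3.11) applies. Let $n\ge1$. For $0\le M\le2c_n$, (3.7) and (2.3) give
$$1-2Md_n\ge1-4c_nq_{n+1}=c_n^2(v_n-u_n)^2 .$$
On this range $E(M,d_n)$ is therefore defined and nondecreasing in $M$, and
$$E(M,d_n)\le\frac{2d_n}{1+c_n(v_n-u_n)}=\frac{d_n}{c_nv_n}=\frac{u_n}{q_{n+1}}\,d_n .$$
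Together with (3.8), this proves (3.2), (3.3) and (3.3a). Under the hypothesis of (iv), $\|F'(x_n)-I\|\le K\Delta_n\le K\sigma_n$. Hence $K_n\le K/(1-K\Delta_n)\le K/(1-K\sigma_n)$, which places (3.6) between (3.1) and (3.2).

To prove (3.1), put $\varepsilon=\|x^*-x_n\|$. By (3.10) and the triangle inequality, $2\varepsilon-K_n\varepsilon^2\le2d_n$, and so $1-2K_nd_n\le(1-K_n\varepsilon)^2$. Also $K_n\varepsilon\le2c_nu_n\le1$ by (3.8) and (3.11). Taking square roots, we obtain
$$\varepsilon\big(1+\sqrt{1-2K_nd_n}\big)\le\varepsilon(2-K_n\varepsilon)\le2d_n,$$
which is (3.1).

Inequality (3.3b) is (3.9), because $c_n=q_{n+1}/q_n^2$. For the next two, put
$$a=\frac{\sqrt{1-2h}}K=\frac{v_n-u_n}2,\qquad N(d)=\sqrt{a^2+d^2}+a .$$
The right side of (3.3c) is $d_{n-1}^2/N(d_{n-1})$. Since $q_n^2=u_nv_n$, we have $N(q_n)=v_n$. As $N(d)$ is increasing and $N(d)/d$ is nonincreasing, for $0<d\le q_n$ we get
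$$\frac{u_n}{q_n^2}\,d^2=\frac{d^2}{v_n}\le\frac{d^2}{N(d)}\le\frac{q_n}{v_n}\,d=\frac{u_n}{q_n}\,d=\theta^{2^{n-1}}d .$$
Taking $d=d_{n-1}$ gives (3.3c) and (3.3d); they are trivial if $d_{n-1}=0$. Finally, (3.4) and its equality criterion follow from the comparison of $\theta$ with $e^{-\varphi}$ in Lemma 2.1.

*A priori bounds.* We have $u_0=\eta+u_1=(1+\theta)\eta$ and, by (2.3), $u_{k+1}=u_k/(1+\theta^{-2^k})$. Hence $u_n=\Phi_n(\theta)$, where
$$\Phi_n(s)=(1+s)\,\eta\prod_{k=0}^{n-1}\frac1{1+s^{-2^k}},\qquad 0<s\le1 .$$
Each factor involving $s$ is positive and strictly increasing. By (3.11) and Lemma 2.1,
$$\|x^*-x_n\|\le\Phi_n(\theta)\le\Phi_n(e^{-\varphi}),$$
and the second inequality is an equality exactly when $\alpha h=1$.

This is statement (b). Indeed, $\Phi_n(1)=2^{1-n}\eta$, while for $s<1$ the product telescopes to
$$\Phi_n(s)=\frac{(s^{-1}-s)\,\eta}{s^{-2^n}-1}.$$
At $s=\theta$ the numerator is $v_1-u_1=\frac2K\sqrt{1-2h}$. At $s=e^{-\varphi}$ the numerator is $2\eta\sinh\varphi$ and the denominator is $2e^{2^{n-1}\varphi}\sinh2^{n-1}\varphi$. Q.E.D.

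## 4. Observation

The table shows where the argument is simpler than that of [12].

| Task | In [12] | Here |
|---|---|---|
| Convergence | Appeal to the majorant theory (Lemma 2.1) | The induction (3.7) |
| Scalar identities | Kantorovich's auxiliary sequences $B_n,\eta_n,h_n$, related to $t_n$ through [11] (Lemmas 2.2–2.4) | Formula (2.3), with no use of those recurrences |
| Uniqueness | An iteration argument for $\bar S$, a hyperbolic computation for $L$, and a further induction for $\tilde S$ | Part of (3.7), with one step taking zeros in $L$ or $\tilde S$ into $\bar S$ |
| Bound (3.1) | Roots of three quadratics, ordered in three cases (Lemma 2.6) | Completing a square |
| Bounds (3.3a)–(3.3d) | Identities taken from [11] | The relation $q_n^2=u_nv_n$ |
| Bound (3.5) | Hyperbolic formulas taken from [11] (Lemma 2.5) | One increasing product |

The simplified proof in [2] treats the classical hypothesis, with a ball centered at $x_0$, and does not include the chain (3.1)–(3.4). It constructs invariant sets for the Newton map and uses a separate induction for uniqueness. Here (3.7) is the only induction in $X$. Its step estimate $d_n\le c_nd_{n-1}^2$ is equivalent to (3.3b), so every proof of Theorem 3.1 has to establish it.

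The theorem and its bounds are not new, and several ingredients of the proof come from earlier work.

- Majorizing the steps by $\{t_n\}$ is Kantorovich's idea [4]; see also [8].
- The squaring of $u_n/v_n$ is classical [3], [9]. The formulas for $u_{n+1}$ and $v_{n+1}$ appear in the appendix of [2].
- The identities (2.4) are equivalent to ones underlying the bounds of [6] and [10].
- The comparison of $\|z-x_n\|$ with $\nabla t_n$, and the quadratic inequality behind (3.1), are used in [12].
- The exclusion of $t^*<r<t^{**}$ is the argument of [2; Corollary 12].

What the present paper adds is the reduction of the entire theorem to (2.3) and (3.7), together with the short derivations that this permits.

The same formulas also give the step estimate of [12; Theorem 3.2]. Under Assumption A, (3.9), (3.7) and Lemma 2.1 yield, for $n\ge1$,
$$d_n\le c_nd_{n-1}^2\le c_nq_nd_{n-1}=\frac{d_{n-1}}{\theta^{2^{n-1}}+\theta^{-2^{n-1}}}\le\frac{d_{n-1}}{2\cosh2^{n-1}\varphi}.$$

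## References

[1] P. G. Ciarlet and C. Mardare, On the Newton–Kantorovich theorem, Anal. Appl., 10 (2012), 249–269.

[2] O. P. Ferreira and B. F. Svaiter, Kantorovich's theorem on Newton's method, arXiv:1209.5704.

[3] W. B. Gragg and R. A. Tapia, Optimal error bounds for the Newton–Kantorovich theorem, SIAM J. Numer. Anal., 11 (1974), 10–13.

[4] L. V. Kantorovich and G. P. Akilov, Functional Analysis in Normed Spaces, Pergamon Press, Oxford, 1964.

[5] G. Lecerf and J. Saadé, A short survey on Kantorovich-like theorems for Newton's method, ACM Commun. Comput. Algebra, 50 (2016), 1–11.

[6] G. J. Miel, Majorizing sequences and error bounds for iterative methods, Math. Comp., 34 (1980), 185–202.

[7] I. Moret, A note on Newton type iterative methods, Computing, 33 (1984), 65–73.

[8] J. M. Ortega, The Newton–Kantorovich theorem, Amer. Math. Monthly, 75 (1968), 658–660.

[9] A. M. Ostrowski, Solution of Equations in Euclidean and Banach Spaces, Academic Press, New York, 1973.

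[10] F. A. Potra and V. Pták, Sharp error bounds for Newton's process, Numer. Math., 34 (1980), 63–72.

[11] T. Yamamoto, Error bounds for Newton-like methods under Kantorovich type assumptions, MRC Technical Summary Report #2846, University of Wisconsin, 1985.

[12] T. Yamamoto, A convergence theorem for Newton's method in Banach spaces, MRC Technical Summary Report #2879, University of Wisconsin, 1985.
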